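# A Short Proof and a Correction of the Error Comparison for Two Principal Component Analysis Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chatterjee, Roychowdhury, and Chong compared the asymptotic mean square errors (AMSE's) of the Oja–Sanger and Xu algorithms for principal component analysis. We derive the AMSE's of both algorithms at once, from a scalar inequality and a $2\times2$ triangular system, quoting no theorem of stochastic approximation. The published calculation treats the earlier eigenvector estimates as exact. For that model we recover its formulas and conclusions, with a necessary restriction on gains of order $1/k$. For the algorithms themselves the published comparison is false, and we prove a corrected one. The two AMSE's are equal when the deflation weight $\gamma$ is $2$. Apart from small gains of order $1/k$, Xu's algorithm is better for $\gamma>2$ and worse for $\gamma<2$, and both AMSE's increase with $\gamma$ and with the gain.**

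***Index Terms*—Asymptotic mean square error, deflation, PCA algorithms, stochastic approximation.**

## I. Introduction

We study two online methods for estimating the leading eigenvectors of a matrix $A$ from noisy observations $A_k$. The first, due to Oja and Karhunen [8] and Sanger [10], is

$$W_{k+1}=W_k+\eta_k\big(A_kW_k-W_k\mathrm{UT}_\gamma[W_k^TA_kW_k]\big).\tag{1}$$

The second, due to Xu [12], is

$$W_{k+1}=W_k+\eta_k\big(2A_kW_k-W_k\mathrm{UT}_\gamma[W_k^TA_kW_k]-A_kW_k\mathrm{UT}_\gamma[W_k^TW_k]\big).\tag{2}$$

Here $W_k\in\mathbb R^{d\times p}$ and $\eta_k\sim\delta k^{-\alpha}$. The matrix $\mathrm{UT}_\gamma[M]$ is the diagonal part of $M$ plus $\gamma\ge1$ times its strictly upper triangular part.

The main result of Chatterjee, Roychowdhury, and Chong [1, Theorems 2 and 3] makes three claims:

1. The AMSE of each eigenvector after the first increases with $\gamma$.
2. Every AMSE increases with $\delta$.
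3. For $\gamma>1$, algorithm (2) has the smaller AMSE for each eigenvector after the first.

Their proof quotes almost sure convergence and then applies Fabian's limit theorem [4] to one column of $W_k$ at a time. The expansion [1, (12)] omits the errors of the earlier columns, although these are of the same order as the error being computed. It therefore describes what we call the *frozen model*, in which the earlier columns are exact eigenvectors.

Claim 3 is false for the actual algorithms, and claims 1 and 2 can fail when $\alpha=1$ and $\delta$ is small. Thus the result cannot be proved as printed. We give a single argument that yields both the formulas of [1] for the frozen model and the corrected result for the actual algorithms.

The closest earlier calculation is that of Delmas and Alberge [3], who found limiting covariances for several neural PCA rules with a small constant gain. As we recall it, their work covers (1) with $\gamma=1,2$, and we claim no novelty for those cases. Recent Gaussian approximations [11] concern Oja's iteration with explicit orthonormalization. We know of no earlier statement that the comparison reverses at $\gamma=2$.

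Fabian's theorem, as quoted in [1], needs a symmetric drift matrix, which the coupled columns do not have. More general limit theorems, conditional on convergence, are due to Pelletier [9] and Fort [5]. Our Theorem 1 is of that known type. Fort's proof constructs an auxiliary linear process, estimates the remainder, and invokes the central limit theorem for martingale arrays. Ours applies one inequality of Chung's type [2] twice. The idea of a recursion for characteristic functions is, as we recall, already in [4], and the distance we use is a Fourier metric of the kind in [6].

Section II fixes the setting, and Section III contains the whole proof. Section IV explains why restrictions are needed and revisits the experiments of [1]. Section V concludes.

## II. Background and Definitions

Let $A$ have orthonormal eigenvectors $\phi_1,\dots,\phi_d$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and put $\lambda_{d+1}=0$. With $m=1$ for (1) and $m=2$ for (2), both algorithms read $W_{k+1}=W_k+\eta_kh(W_k,A_k)$, where

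$$h(W,M)=MW-W\mathrm{UT}_\gamma[W^TMW]+(m-1)MW\big(I-\mathrm{UT}_\gamma[W^TW]\big).\tag{3}$$

Fix a column $\mathbf w_k^i$. Later columns do not affect it, so we take $p=i$. In the frozen model only column $i$ is updated, and $\mathbf w_k^j=\phi_j$ for $j<i$. Define

$$\Delta=\min_{j\le i}(\lambda_j-\lambda_{j+1})\quad\text{(actual algorithms)},\qquad \Delta=\lambda_i-\lambda_{i+1}\quad\text{(frozen model)}.$$

We write $E_k$ for expectation given $\mathcal F_k=\sigma(W_0,A_0,\dots,A_{k-1})$.

*Assumption (A1):* The $A_k$ are symmetric. Almost surely, $E_kA_k=A+o(k^{-\alpha/2})$, $E_k\|A_k\|^3$ is bounded by a constant, and the conditional covariances of the entries of $A_k$ have nonrandom limits. For $j\ne i$, the limiting conditional variance $\sigma_{ij}^2$ of $\phi_i^TA_k\phi_j$ is positive.

*Assumption (A2):* $\eta_k=\delta(k+k_0)^{-\alpha}$, with $\delta,k_0>0$ and $1/2<\alpha\le1$. We put $\kappa=0$ if $\alpha<1$, and $\kappa=1/\delta$ if $\alpha=1$.

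*Assumption (A3):* The $i$ largest eigenvalues are simple, and $\kappa<2\Delta$.

The moment bound allows both bounded observations and $A_k=\mathbf x_k\mathbf x_k^T$ with independent Gaussian data. The Gaussian case, for which [1] evaluates its formulas, has $\sigma_{ij}^2=\lambda_i\lambda_j$. No rate for the bias $E_kA_k-A$ is stated in [1], but [1, (12)] discards the bias altogether. For the frozen model, $\kappa<2\Delta$ is the gain condition of [1].

Let $\Omega_0$ be the event that each column $\mathbf w_k^j$ converges to $a_j\phi_j$ for some sign $a_j$. The error $\mathbf e_k^i=\mathbf w_k^i-a_i\phi_i$ is defined on this event. In [1] it is taken to have probability one, whereas we need only $\mathbb P(\Omega_0)>0$.

*Definition:* $\mathrm{AMSE}_i$ is the mean squared norm of the limit law of $k^{\alpha/2}\mathbf e_k^i$, given $\Omega_0$.

This is the quantity computed in [1], as the trace of the limiting covariance. There it is identified with $\lim k^\alpha E\|\mathbf e_k^i\|^2$. That identification is valid when $k^\alpha\|\mathbf e_k^i\|^2$ is uniformly integrable, but not in general (Section IV-A).

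## III. Comparison of the Asymptotic Mean Squared Errors

Let $z_k,r_k\ge0$ and $b>0$. Then

$$z_{k+1}\le(1-b\eta_k)z_k+\eta_kr_k\ \text{ for large }k\quad\Longrightarrow\quad\limsup z_k\le b^{-1}\limsup r_k.\tag{4}$$

Indeed, if eventually $r_k\le bz$, then eventually $(z_{k+1}-z)^+\le(1-b\eta_k)(z_k-z)^+$, and $\sum\eta_k=\infty$.

**Theorem 1:** Let $H$ be a triangular matrix with positive diagonal, and let

$$U_{k+1}=(I-\eta_kH)U_k+\eta_k(1+\|U_k\|)\rho_k+\sqrt{\eta_k}\,\xi_k,\tag{5}$$

where the vectors $U_k,\rho_k,\xi_{k-1}$ are $\mathcal F_k$-measurable and $E_k\xi_k=0$. Suppose that on an event $\Omega_1\in\sigma(\bigcup_k\mathcal F_k)$ of positive probability,

$$\rho_k\to0,\qquad \Sigma_k:=E_k\xi_k\xi_k^T\to\Sigma,\qquad\limsup E_k\|\xi_k\|^3<K,$$

with $\Sigma$ and $K$ nonrandom. Then, given $\Omega_1$, $U_k$ converges in law to $N(0,V)$, where

$$HV+VH^T=\Sigma.\tag{6}$$

*Proof:* The matrix $V=\int_0^\infty e^{-sH}\Sigma e^{-sH^T}ds$ is nonnegative definite and solves (6). Rescaling the coordinates preserves the form of the hypotheses and makes the off-diagonal entries of $H$ as small as we wish. We may thus assume that $H+H^T$ is positive definite. Then $B_k=I-\eta_kH$ satisfies $\|B_k\|\le1-2b\eta_k$ for some $b>0$ and all large $k$.

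*Truncation.* Replace $\rho_k$ by $0$ when $\|\rho_k\|>b$, and $\xi_k$ by $0$ when $E_k\|\xi_k\|^3>K$. This preserves $E_k\xi_k=0$, and on $\Omega_1$ it changes finitely many terms. Given $\varepsilon\in(0,1)$, choose a large $N$ and $G\in\mathcal F_N$ such that:

- $\mathbb P(G\triangle\Omega_1)\le\varepsilon$, and $U_N$ is bounded on $G$;
- the part of $\Omega_1$ on which a term with $k\ge N$ is changed has probability at most $\varepsilon$.

Restart (5) from $U_N$ with the truncated terms, keeping the same notation, and write $E_G[Z]=E[Z1_G]$. Constants $C$ below do not depend on $\varepsilon$, $N$, or $G$.

*Second moments.* The first two terms of (5) together have norm at most $(1-b\eta_k)\|U_k\|+b\eta_k$. By convexity of the square and $E_k\xi_k=0$,

$$E_G\|U_{k+1}\|^2\le(1-b\eta_k)E_G\|U_k\|^2+\eta_k(b+K^{2/3}).$$

Hence $\limsup E_G\|U_k\|^2\le C$ by (4).

*Characteristic functions.* Fix $T>0$, let $\|t\|\le T$, and put $n_k(t)=\exp(-\eta_kt^T\Sigma t/2)\le1$. Taylor's formula gives

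$$\big|E_ke^{\mathrm it^TU_{k+1}}-n_k(t)e^{\mathrm it^TB_kU_k}\big|\le C\eta_k\|t\|Y_k,$$

where $Y_k=(1+\|U_k\|)\|\rho_k\|+\|\Sigma_k-\Sigma\|+\sqrt{\eta_k}$. By (6), $B_kVB_k^T+\eta_k\Sigma=V+O(\eta_k^2)$. So $f(t)=\exp(-t^TVt/2)$ obeys nearly the same recursion:

$$|f(t)-n_k(t)f(B_k^Tt)|\le C\eta_k^2\|t\|.$$

Define

$$D_k=\sup_{0<\|t\|\le T}\frac{\big|E_G[e^{\mathrm it^TU_k}-f(t)]\big|}{\|t\|},$$

which is finite because $E_G\|U_k\|<\infty$. Subtracting the two recursions and using $\|B_k^Tt\|\le(1-2b\eta_k)\|t\|$, we get

$$D_{k+1}\le(1-2b\eta_k)D_k+C\eta_kE_GY_k.$$

Both $\rho_k$ and $\Sigma_k-\Sigma$ are bounded, and they tend to zero on $G$ outside a set of probability at most $\varepsilon$. Cauchy–Schwarz and bounded convergence give $\limsup E_GY_k\le C\sqrt\varepsilon$. Hence $\limsup D_k\le C\sqrt\varepsilon$ by (4).

For the original process it follows that

$$\limsup_k\big|E[(e^{\mathrm it^TU_k}-f(t))1_{\Omega_1}]\big|\le CT\sqrt\varepsilon+4\varepsilon.$$

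Let $\varepsilon\to0$. Pointwise convergence of characteristic functions to $f$ implies convergence in law, by Lévy's theorem [7]. □

*Outline of Approach and Summary of Results:* We linearize (3) in all columns together. The error coordinates interact only in pairs, so (6) reduces to three scalar equations. Their solution gives the next two theorems, both stated under (A1)–(A3). Every condition on $\kappa$ holds automatically when $\alpha<1$.

**Theorem 2:** For both algorithms, $\mathrm{AMSE}_i$ exists and is given by (9) and (10) below. Moreover:

1. If $i\ge2$, it is strictly increasing in $\gamma\ge1$. This holds always in the frozen model, and for $\kappa\le\Delta/4$ in the actual algorithms.
2. Unless it is zero, it is strictly increasing in $\delta$. This holds on the range $\kappa\le\Delta$ in the frozen model, and on the range $\kappa\le\Delta/4$ in the actual algorithms.

**Theorem 3:** Let $i\ge2$.

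1. In the frozen model, (2) has a smaller AMSE than (1) for every $\gamma>1$.
2. The actual algorithms have equal AMSE's at $\gamma=2$. If $\kappa\le\Delta/4$, then (2) has the smaller AMSE for $\gamma>2$ and the larger one for $1\le\gamma<2$.

### A. Analysis for Both Algorithms

*Step 1: Linearization.* Split $\Omega_0$ according to the signs $a_j$, and let $\Omega_1$ be a piece of positive probability. Absorb the signs into the $\phi_j$. The answer will depend only on the $\lambda_j$ and $\sigma_{ij}^2$, so it is the same on every piece.

Put $\Phi=[\phi_1\cdots\phi_i]$ and $X_{jl}=\phi_j^T(\mathbf w^l-\phi_l)$ for $j\le d$, $l\le i$. We have $h(\Phi,A)=0$. The linear parts of the $(j,l)$ entries of $W^TW$ and $W^TAW$ are $X_{jl}+X_{lj}$ and $\lambda_jX_{jl}+\lambda_lX_{lj}$. Substitution in (3) gives the $\phi_j$-component of column $l$ of $h$:

| Position | Linear part of $h(W,A)$ | Value of $h(\Phi,M)$ |
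|---|---|---|
| $j>l$ | $-(\lambda_l-\lambda_j)X_{jl}$ | $\phi_j^TM\phi_l$ |
| $j=l$ | $-2m\lambda_lX_{ll}$ | $0$ |
| $j<l$ | $-cX_{jl}-qX_{lj}$ | $(1-\gamma)\phi_j^TM\phi_l$ |

In the last row,

$$g=\lambda_j-\lambda_l,\qquad\mu=m\lambda_j,\qquad c=\gamma\mu-g\ge\lambda_l,\qquad q=\gamma(\mu-g).\tag{7}$$

The term $qX_{lj}$ is the one omitted in [1]. In the frozen model only $l=i$ occurs and $X_{ij}=0$ for $j<i$, which amounts to setting $q=0$.

List the entries of $X$ column by column, and write the linear part as $-LX$. Then $L$ is triangular, with diagonal entries at least $\Delta$.

*Step 2: Formulation as (5).* Since $h$ is polynomial in $W$ and linear in $M$, on $\Omega_1$ we have

$$h(W_k,E_kA_k)=-LX_k+o(\|X_k\|+\sqrt{\eta_k}).$$

Also $s_k:=\sqrt{\eta_k/\eta_{k+1}}=1+\kappa\eta_k/2+o(\eta_k)$. Thus $U_k=X_k/\sqrt{\eta_k}$ satisfies (5), with $\rho_k\to0$ on $\Omega_1$ and, in the same coordinates,

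$$H=L-\tfrac\kappa2I,\qquad\xi_k=s_k\,h(W_k,A_k-E_kA_k).$$

The diagonal of $H$ is positive by (A3). The conditions on $\xi_k$ follow from (A1) and $W_k\to\Phi$, and $\Sigma$ is read from the last column of the table. So Theorem 1 applies.

*Step 3: Computation of the AMSE.* By (6), the limiting variance of the $(j,i)$ entry of $U_k$ is $0$ for $j=i$, and $\sigma_{ij}^2/(2(\lambda_i-\lambda_j)-\kappa)$ for $j>i$.

For $j<i$, take $l=i$ in (7), and put $x=2g-\kappa$ and $y=2c-\kappa$. In the frozen model, (6) gives the variance $\sigma_{ij}^2(\gamma-1)^2/y$ directly. For the actual algorithms, the rows of $H$ belonging to the pair $(X_{ij},X_{ji})$ involve no other coordinate. Write the corresponding block of $V$ as $\sigma_{ij}^2\begin{pmatrix}P&Q\\Q&R\end{pmatrix}$. Then (6) reads

$$xP=1,\qquad\tfrac12(x+y)Q+qP=1-\gamma,\qquad yR+2qQ=(\gamma-1)^2.\tag{8}$$

Solve these in order and write $R_j$ for $R$. Since $k^\alpha\eta_k\to\delta$,

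$$\mathrm{AMSE}_i=\delta\sum_{j<i}\sigma_{ij}^2R_j+\delta\sum_{j>i}\frac{\sigma_{ij}^2}{2(\lambda_i-\lambda_j)-\kappa},\tag{9}$$

$$R_j=\frac{(\gamma-1)^2}{y}+\frac{4q(\gamma-1)}{y(x+y)}+\frac{4q^2}{xy(x+y)}.\tag{10}$$

In the frozen model only the first term of (10) is present.

### B. Proofs of Theorems 2 and 3

*Dependence on $\delta$.* If $\alpha<1$, then (9) is proportional to $\delta$. If $\alpha=1$, each nonzero term is a positive constant times $\kappa^{-1}\prod(z-\kappa)^{-1}$, where every $z$ is at least $2\Delta$. Its logarithmic derivative in $\kappa$ is $-1/\kappa+\sum1/(z-\kappa)$.

In the frozen model the product has one factor, so this derivative is negative for $\kappa<\Delta$. In the actual algorithms it has at most three, so the derivative is negative for $\kappa\le\Delta/4$. Since $\delta=1/\kappa$, this proves part 2 of Theorem 2.

The other assertions concern $\gamma$ and $m$, which enter (9) only through the $R_j$.

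*The frozen model.* Here

$$R_j=\frac{(\gamma-1)^2}{2(\lambda_i+(m\gamma-1)\lambda_j)-\kappa}.\tag{11}$$

With $\sigma_{ij}^2=\lambda_i\lambda_j$, formula (9) becomes exactly [1, (25)] for $m=1$ and [1, (33)] for $m=2$, where $\beta_+^i=\delta\kappa$. As a function of $s=\gamma-1$, (11) has the form $s^2/(a+a's)$ with $a,a'>0$, so it is strictly increasing. For $\gamma>1$ it is strictly decreasing in $m$.

*The actual algorithms.* Put $\tau=\gamma-2$, $\theta=\kappa/x$, and $\psi=\kappa/y$. By (7), $2q+(\gamma-1)x=y-\tau\kappa$ and $x+y=2(\gamma\mu-\kappa)$. Completing the square in (10) gives

$$R_j=\frac{(\gamma-1)^2}{x+y}+\frac{(y-\tau\kappa)^2}{xy(x+y)}=\frac1x+\frac{\tau(\gamma-2\theta+\tau\theta\psi)}{x+y}.\tag{12}$$

At $\gamma=2$ this equals $1/x$ for both algorithms. If $\alpha<1$, then (12) is simply

$$\boxed{R_j=\frac1{2(\lambda_j-\lambda_i)}+\frac{\gamma-2}{2m\lambda_j}}\tag{13}$$

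and all the remaining assertions can be read off.

Finally, let $\alpha=1$ and $\kappa\le\Delta/4$, and let $\mu$ range over $[\lambda_j,2\lambda_j]$. Since $g,c\ge\Delta$ and $\mu\ge2\Delta$, we have $\theta,\psi\le1/7$ and $\kappa/\mu\le1/8$. Define

$$\omega=\frac{\gamma-2\theta+\tau\psi(2\theta+\psi)}{\gamma-\kappa/\mu}.$$

As $|\tau|\le\gamma$, the numerator is within $17\gamma/49$ of $\gamma$. The denominator lies in $[7\gamma/8,\gamma]$. Hence $1/2<\omega<2$. Differentiating (12),

$$(x+y)\frac{\partial R_j}{\partial\mu}=-\frac{\gamma\tau\omega}{\mu},$$

$$(x+y)\frac{\partial R_j}{\partial\gamma}=(2-\omega)(\gamma-1)+\omega-2\theta+2\tau\theta\psi\ \ge\ \frac12-\frac27-\frac2{49}>0.$$

So $R_j$ increases with $\gamma$. Passing from (1) to (2) doubles $\mu$, which lowers $R_j$ if $\gamma>2$ and raises it if $\gamma<2$. □

## IV. Examples and Experimental Evidence

Nothing in this section is used in the proofs above.

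### A. Why Restrictions Are Needed

*The counterexamples are not vacuous.* Take independent data $\mathbf x_k=\sum_j\pm\sqrt{\lambda_j}\,\phi_j$ with independent fair signs, and let $A_k=\mathbf x_k\mathbf x_k^T$ and $W_0=\Phi$. These observations are bounded, and $\sigma_{ij}^2=\lambda_i\lambda_j$. Rescale the coordinates so that $L+L^T$ is positive definite. There are then $b,C,r>0$ with

$$E_k\|X_{k+1}\|^2\le(1-b\eta_k)\|X_k\|^2+C\eta_k^2\quad\text{whenever }\|X_k\|\le r.$$

Consequently $\|X_k\|^2+b\sum_{l<k}\eta_l\|X_l\|^2+C\sum_{l\ge k}\eta_l^2$, stopped when $\|X_k\|$ first exceeds $r$, is a nonnegative supermartingale. It is stopped with probability at most $Cr^{-2}\sum\eta_k^2$. Otherwise its almost sure convergence forces $X_k\to0$.

Thus $\mathbb P(\Omega_0)>0$ once $\sum\eta_k^2$ is small. For $\alpha<1$, (13) then contradicts [1, Theorem 3] at every $\gamma\in(1,2]$.

*Small gains when $\alpha=1$.* For $i=1<d$ the two models coincide, and (9) tends to infinity as $\delta$ decreases to $1/(2\Delta)$. So the AMSE is not increasing in $\delta$ over the whole range allowed in [1].

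For $i=2$ and $\gamma=2$, (12) gives $(x+y)\,\partial R_1/\partial\gamma=2(1-\theta)$. This is negative when $\delta(\lambda_1-\lambda_2)<1$. Some lower bound on $\delta\Delta$ is therefore needed for both monotonicity claims. We do not claim that the constant $4$ is optimal.

*The bias.* If $E_kA_k=A+\sqrt{\eta_k}\,M$, then (5) acquires the extra term $\eta_kh(\Phi,M)$. Theorem 1 applies to $U_k-H^{-1}h(\Phi,M)$, so the limit law is in general no longer centered. The $o$ in (A1) thus cannot be replaced by $O$.

*The definition of the AMSE.* The assumptions stated in [1] allow $A_k=A$, $p=1$, $4\lambda_1\eta_0\le1$, and $\mathbf w_0=r_0\phi_1$ with $r_0\in(0,1)$ random. Then $\mathbf w_k=r_k\phi_1$, where

$$r_{k+1}=r_k+m\lambda_1\eta_kr_k(1-r_k^2).$$

Hence $r_k\uparrow1$ and $r_k\le r_0e^{o(k)}$. If $\mathbb P(r_0<e^{-k})\ge1/\log k$ for large $k$, then $k^\alpha E\|\mathbf e_k^1\|^2\to\infty$, although the iterates are bounded and convergent.

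### B. The Published Experiments

Table I of [1] uses $\gamma=2$, $\alpha=1$, and $\delta\Delta>6$. For $\phi_4$ and $\delta=1$, the frozen formulas give $36.7$ for (1) and $23.0$ for (2), a reduction of about $37\%$. Theorem 3 predicts no reduction for the actual algorithms. All twenty reductions reported in that table are below $4\%$.

Those runs reuse a fixed sample, so this agreement is only qualitative. The experiment that varies $\gamma$ uses integer values, and so does not test the interval $1<\gamma<2$.

## V. Concluding Remarks

Algorithms (1) and (2) are the cases $m=1,2$ of one recursion, and the three equations (8) determine their AMSE's. Dropping the coupling $q$ gives the formulas of [1]. Keeping it gives (13) when $\alpha<1$, where the only effect of the extra work in (2) is to halve a term proportional to $\gamma-2$. That work lowers the asymptotic error exactly when $\gamma>2$.

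## References

[1] C. Chatterjee, V. P. Roychowdhury, and E. K. P. Chong, "On relative convergence properties of principal component analysis algorithms," *IEEE Trans. Neural Networks*, vol. 9, 1998.

[2] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, pp. 463–483, 1954.

[3] J.-P. Delmas and F. Alberge, "Asymptotic performance analysis of subspace adaptive algorithms introduced in the neural network literature," *IEEE Trans. Signal Processing*, vol. 46, pp. 170–182, 1998.

[4] V. Fabian, "On asymptotic normality in stochastic approximation," *Ann. Math. Statist.*, vol. 39, pp. 1327–1332, 1968.

[5] G. Fort, "Central limit theorems for stochastic approximation with controlled Markov chain dynamics," arXiv:1309.3116, 2013.

[6] E. Gabetta, G. Toscani, and B. Wennberg, "Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation," *J. Statist. Phys.*, vol. 81, pp. 901–934, 1995.

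[7] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. New York: Springer, 2002.

[8] E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," *J. Math. Anal. Applicat.*, vol. 106, pp. 69–84, 1985.

[9] M. Pelletier, "Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing," *Ann. Appl. Probab.*, vol. 8, pp. 10–44, 1998.

[10] T. D. Sanger, "Optimal unsupervised learning in a single-layer linear feedforward neural network," *Neural Networks*, vol. 2, pp. 459–473, 1989.

[11] H. Xu and H. Li, "Inference and uncertainty quantification for streaming $r$-PCA," arXiv:2608.18374, 2026.

[12] L. Xu, "Least mean square error reconstruction principle for self-organizing neural-nets," *Neural Networks*, vol. 6, pp. 627–648, 1993.
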